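# INFERRING REGULAR LANGUAGES FROM A RESTRICTED DOMAIN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The state merging algorithm of Oncina and García (RPNI) converges to the minimum automaton of the target if every word is eventually presented. We study what it converges to when only the words of an unknown domain $D$ are ever presented. For regular $D$ the limit exists and is correct on $D$, but it can be much larger than the target. If $D$ consists of the binary words whose length is a multiple of $d$, a target with $n$ states yields $\Theta(n^d)$ states in the worst case. For every regular domain with a neutral word the worst case is $\Theta(n^e)$, where $e$ is a fractional cover number determined by $D$. On some regular domains the exponent is not an integer. We also describe a polynomial time algorithm that converges on every domain. If $D$ has a deterministic automaton with $d$ states, it needs polynomial data and at most $nd+1$ states. No polynomial bound is possible in terms of nondeterministic automata for $D$, unless P = NP.

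## 1. Introduction

Oncina and García [1,2] showed that merging the states of a prefix tree in a fixed order identifies the regular languages in the limit, in the sense of Gold [3]. Their proof waits for a complete sample, which contains certain short words determined by the target. They also stress that the algorithm generalizes when those words are missing.

In many tasks those words are missing forever. Bit strings come in whole bytes, requests alternate with answers, and brackets are balanced. The source then produces only the words of some domain $D$, which the learner does not know. What does the algorithm learn from such a source? We can only ask for an automaton that is correct on $D$, as in the identification of partial functions [4]. But merges that are wrong for the target may never be refuted, so we have no guarantee of convergence and no bound on the result.

The closest work we know is that of Papazov and Flammarion [5]. They study identification from restricted sources, observe that the argument for state merging relies on an unrestricted one, and turn to a different algorithm. State merging with a domain supplied to the learner is treated in [6]. Learners that use queries and tolerate unlabelled words are given in [7,8]. Bohn and Löding [9] show that an extension of RPNI to infinite words fails on some regular targets. To our knowledge, the size of the automaton that RPNI infers from a restricted domain has not been studied.

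In this paper we show that an unrefuted merge glues together several tails of $D$, after which the hypothesis must follow several computations of the target at once. Counting the resulting states is the same problem as bounding a relational join. Following Atserias, Grohe and Marx [10], we obtain the upper bound from a fractional cover and the lower bound from its dual. The main point is that any gluing which occurs for one target can be turned into a worst case without disturbing the merges that led to it.

The upper bound holds for all regular domains. We prove it tight for all those with a neutral word, which include the group languages, and for a family with fractional exponents. We do not determine the exact order for the remaining regular domains, nor do we know whether the exponent is computable in general. In Section 6 we show that another algorithm avoids this growth.

## 2. Basic Concepts And Notation

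Let $\Sigma$ be a finite ordered alphabet and $\lambda$ the empty word. Words are ordered by length and then lexicographically. We write $Pr(L)$ for the set of prefixes of words of $L$, and call $T_L(u)=\{t \mid ut\in L\}$ a *tail* of $L$.

The *target* $L$ is a regular language with at most $n$ tails. The *domain* $D$ is a language containing a nonempty word. When $D$ is regular, $d$ is the number of its nonempty tails.

A *labelling* is a partial map $f:\Sigma^*\to\{0,1\}$. Its *positive* and *negative* words are those with value 1 and 0. We write $f\subseteq f'$ if $f'$ extends $f$, and put $f_w(t)=f(wt)$. A *sample* is a finite labelling, and its size is the total length of its words. We denote by $f_{L,D}$ the characteristic function of $L$ restricted to $D$.

An automaton is *correct on $D$* if it agrees with $L$ on $D$. A sample $C\subseteq f_{L,D}$ is *characteristic* for an algorithm if the algorithm returns one and the same DFA, correct on $D$, for all samples $S$ with $C\subseteq S\subseteq f_{L,D}$. This DFA is the *limit automaton*. The algorithm converges to it on every labelled enumeration of $D$.

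A word $z\ne\lambda$ is *neutral* for $D$ if $uzv\in D\Leftrightarrow uv\in D$ for all $u,v$. A regular $D$ is a *group language* if every letter permutes its tails. In that case the $d!$-th power of any nonempty word is neutral.

Let $F$ be a finite family of nonempty languages with union $U$. An *atom* of $F$ is a maximal set of words of $U$ that belong to the same members of $F$. The *fractional cover number* is

$$\rho(F)=\min\Big\{\sum_{E\in F}x_E \;\Big|\; x_E\ge 0,\ \sum_{E\supseteq A}x_E\ge1 \text{ for every atom } A\Big\}.$$

It is rational. We use two known facts.

* **Duality.** There are weights $y_A\ge0$ on the atoms with $\sum_A y_A=\rho(F)$ and $\sum_{A\subseteq E}y_A\le 1$ for all $E\in F$.
* **Shearer's inequality** [11,10]. If a set of maps $U\to\{0,1\}$ has at most $n$ distinct restrictions to each $E\in F$, then it has at most $n^{\rho(F)}$ elements.

## 3. Inference Algorithm

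By RPNI we mean the usual form of the algorithm, in which each merge is followed by the merges that restore determinism [2]. We use its equivalent description by insertion of transitions [9], which also makes sense for infinite labellings.

**Definition 3.1**

A *skeleton* $K$ is a partial DFA without final states. Its initial state is the *root*. The *position* of a word $x$ is the pair $(r,t)$ such that $x=wt$, $w$ is the longest prefix of $x$ that $K$ can read, and $w$ leads to $r$. We say that $K$ is *compatible* with $f$ if no positive word has the same position as a negative word.

Words with equal positions keep equal positions when transitions are added. Grouping the prefixes of the positive words by position gives the current partition of the prefix tree.

### 3.1 The algorithm

Let $P$ be the set of positive words of $f$. The skeleton $K_0$ has one state and no transitions. Given $K_i$:

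1. If $K_i$ reads all of $P$, make final the states reached by $P$ and stop.
2. Otherwise the *pending word* is the least word of $Pr(P)$ that $K_i$ cannot read. Its position is $(r,a)$ for a letter $a$.
3. Obtain $K_{i+1}$ by adding $r\xrightarrow{a}q$, where $q$ is the oldest state for which the result is compatible with $f$. If there is none, let $q$ be a new state.

Creating a state only renames positions. Hence every $K_i$ is compatible with $f$, and the output agrees with $f$.

### 3.2 Example

Let $D$ be the set of words of even length over $a<b$. Suppose that some positive word begins with $a$ and that $T_L(aa)=L$. The first step puts an $a$-loop on the root, and no word of $D$ can refute it. The output therefore accepts a word $w$ of even length iff $w\in L$, and a word $w$ of odd length iff $aw\in L$. It must follow two computations of the target.

### 3.3 The need for determinism

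The version printed in [1] does not restore determinism. It takes the prefixes $ua$ in order. It merges $ua$ with the first earlier $a$-successor of the block of $u$, or failing that with the first earlier block, for which the quotient accepts no negative word of the sample. On restricted domains this difference matters.

Take $a<b<c$, $D=\{b\}\cup a^+bc^+\cup c^+$ and $L=\Sigma^*b\Sigma^*$. Given any sample, choose $m\ge2$ larger than the length of all its words, and add $b$ and $a^mbc^m$. The prefixes $a,b,a^2,\dots,a^m$ are all merged into the block of $\lambda$, since none of these merges makes a new word of $c^+$ accepted. That block is then its own first $b$-successor, so it is tried first for $a^mb$. Any word of $c^+$ newly accepted by this merge has length at least $m$. Thus the merge is made, and the output wrongly accepts $c^m$. So this version has no characteristic sample, although $D$ is regular.

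## 4. Identification On A Regular Domain

### 4.1 Preliminary definitions

Consider a step of the run on $f$ whose pending word has position $(r,a)$. Let $W$ be the set of *all* words with that position. The *content* of the step is

$$g=\bigcup_{w\in W}f_w .$$

The words with position $(r,at)$ are exactly the words $wt$ with $w\in W$. By compatibility, $g$ is therefore a labelling.

If the step creates a state $q$, we write $W_q=W$ and $g_q=g$. For the root we put $W_q=\{\lambda\}$ and $g_q=f$. The words of $W_q$ lead to $q$ in all later skeletons. Contents play the role of the compatible sets of Paull and Unger [12].

**Lemma 4.1**

Let the run on $f$ begin with $K_0,\dots,K_k$. There is a sample $C\subseteq f$ such that the run on $f'$ begins in the same way whenever:

(i) $C\subseteq f'$;

(ii) $K_k$ is compatible with $f'$;

(iii) every positive word of $f'$ either lies in $P$ or has a prefix in $Pr(P)$ that $K_k$ cannot read.

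*Proof:*

For each of the $k$ steps, put in $C$ a positive word extending the pending word. For each state rejected in the step, add a positive and a negative word that witness the rejection.

Suppose that both runs have reached $K_i$, with $i<k$. By (iii), if $K_i$ cannot read a positive word of $f'$, its shortest unreadable prefix lies in $Pr(P)$. Together with (i), this shows that the pending words coincide. By (i), the states rejected for $f$ are rejected for $f'$. By (ii), $K_{i+1}$ is compatible with $f'$. So both runs reach $K_{i+1}$.

❑

**Lemma 4.2**

Distinct states $q$ have distinct contents $g_q$.

*Proof:*

Consider a step with skeleton $K$, position $(r,a)$ and content $g=g_q$ for an existing state $q$. It suffices to show that the skeleton $K'$ obtained by adding $r\xrightarrow{a}q$ is compatible with $f$, for then no state is created.

Mark the position in $K$ of each labelled word with its label. If $(r,at)$ has mark $\beta$, then $g(t)=\beta$, so $f(wt)=\beta$ for some $w\in W_q$. Hence the position obtained in $K$ by reading $t$ from $q$ also has mark $\beta$.

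The position of a word $x$ in $K'$ is obtained from its position in $K$ by repeating this replacement while the position has the form $(r,at)$. The process ends, because the unread part gets shorter. Thus the position in $K'$ of every labelled word $x$ has mark $f(x)$, and $K'$ is compatible.

❑

**Theorem 4.1**

If $D$ is regular, the run on $f_{L,D}$ stops with $M\le(n+1)^d-1$ states. Its output is the limit automaton of RPNI, and there is a characteristic sample of size polynomial in $M$, $n$ and $d$.

*Proof:*

Two words of $W_q$ with the same tail in $D$ have the same $f_w$, by compatibility. So $g_q$ is determined by a nonempty set of nonempty tails of $D$ and one tail of $L$ for each of them. Lemma 4.2 gives the bound on $M$. Every step adds a transition, so there are at most $|\Sigma|M$ steps.

Take the sample of Lemma 4.1 for the whole run, and add a positive word for each final state. Conditions (ii) and (iii) hold for every $S\subseteq f_{L,D}$, so this sample is characteristic. It has $O(|\Sigma|M^2)$ words.

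It remains to choose them short. The product automaton of $L$ and $D$ has at most $m=n(d+1)$ states. Any word read by a skeleton with at most $M$ states can be replaced by one of length less than $Mm$ that reaches the same states in the skeleton and in the product. This bounds the pending words, the words for the final states and the read parts of the witnesses. A pending word extends to a positive word by fewer than $m$ letters. The common unread part of two witnesses can be shortened to at most $m^2$ letters, keeping its first letter.

❑

For $D=\Sigma^*$ the bound is $n$, as in [1]. The theorem does not extend to context-free domains.

**Theorem 4.2**

Let $D$ be the language of balanced brackets, where $a$ opens, $b$ closes and $a<b$. Let $L=aa\Sigma^*$. On no sample of $f_{L,D}$ is the output of RPNI correct on $D$.

*Proof:*

Without positive words the output accepts nothing. Otherwise the first pending word is $a$. Deleting the leading $a$'s is injective on $D$, so the root receives an $a$-loop.

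Complete the output with a sink, and choose $i<j$ such that $ba^i$ and $ba^j$ reach the same state. Then the positive word $a^{1+j-i}ba^ib^j$ and the negative word $aba^jb^j$ reach the same state.

❑

## 5. Size Of The Limit Automaton

In this section $D$ is a fixed regular domain, and constants may depend on it. Let $M_D(n)$ be the largest number of states of the limit automaton over all targets with at most $n$ tails. The output is a quotient of the prefix tree, so lower bounds on $M_D(n)$ also apply to the size of characteristic samples.

### 5.1 Preliminary definitions

For a step of the run on $f_{L,D}$, let $Z$ be the union of the tails $T_D(w)$ with $w\in W\setminus Pr(P)$. The content of the step is 0 on $Z$. The *type* of the step is the family

$$F=\{\,T_D(w)\setminus Z \mid w\in W\,\}\setminus\{\emptyset\}.$$

It is nonempty, because the content takes the value 1. There are at most $4^d$ possible types. A type is *attainable* if it occurs for some regular target, and we define

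$$e(D)=\max\{\rho(F)\mid F \text{ attainable}\}.$$

The *breadth* $b(D)$ is the largest number of tails of $D$ such that each contains a word belonging to none of the others. In a minimal subfamily of $F$ with the same union, each member has a word of its own, and so do the corresponding tails. Hence

$$1\le e(D)\le b(D)\le d .$$

**Lemma 5.1**

$M_D(n)\le 1+4^d\,n^{e(D)}$.

*Proof:*

Classify the states other than the root by two families: the nonempty tails $T_D(w)$ with $w\in W_q$, and those with $w\in W_q\setminus Pr(P)$. There are at most $4^d$ classes. Within a class, $Z$ and the type $F$ are fixed, and $g_q$ is determined by its restriction to $\bigcup F$.

On each $E\in F$, the content agrees with the characteristic function of a tail of $L$. So it has at most $n$ possible restrictions to $E$. By Shearer's inequality and Lemma 4.2, the class has at most $n^{\rho(F)}$ states.

❑

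For example, suppose that a nonempty tail $T_D(wa)$ depends only on the letter $a$, as for a first-order Markov source. Then every type has one member, and $M_D(n)=O(n)$.

**Lemma 5.2**

Let $F$ be attainable, and let $z\neq\lambda$ satisfy $T_E(z)=E$ for all $E\in F$. Then $M_D(n)=\Omega(n^{\rho(F)})$, even if the limit automaton is minimized.

*Proof:*

Fix a target $L_0$ and a step of type $F$ in the run on $f_0=f_{L_0,D}$. Let $K$, $(r,a)$, $W$ and $Z$ belong to this step. Let $C$ be the sample of Lemma 4.1 for the run up to $K$, and let $\ell$ bound the lengths of its words.

Take dual weights $y_A$ on the atoms of $F$. Given an integer $N\ge1$, Bertrand's postulate provides distinct primes $p_A>|z|$ with $N^{y_A}\le p_A=O(N^{y_A})$. Put

$$G=\bigcup_A\{\,t\in A \mid p_A \text{ divides } |t|\,\}.$$

Define a labelling $f$ of $D$ as follows. If $w\in W$, $t\in T_D(w)\setminus Z$ and $|t|>\ell$, then $f(wt)=1$ iff $t\in G$. All other words keep their value under $f_0$. No word has two prefixes in $W$, so this is unambiguous. Let $L$ be the set of positive words of $f$.

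1) *$L$ has $O(N)$ tails.* Run $K$ and automata for $D$ and $L_0$ in parallel. On completing a prefix $w\in W$, record $E=T_D(w)\setminus Z$. On the remaining input $t$, also run automata for the members of $F$, and count $|t|$ both up to $\ell+1$ and modulo $\prod_{A\subseteq E}p_A$. This decides membership in $L$, since the new rule only applies when $t\in E$. The modulus is $O(N)$ by the dual constraints, and the other components do not depend on $N$.

2) *The run on $f$ reaches $K$.* We check the conditions of Lemma 4.1. The words of $C$ keep their labels, which gives (i). The words of $D$ in a given position either all keep their labels or all receive the same new one, which gives (ii). A new positive word has the form $wt$ with $w\in W$ and $t\in T_D(w)\setminus Z$. By the definition of $Z$, this $w$ is a prefix of a positive word of $f_0$. Since $K$ cannot read $w$, (iii) holds.

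3) *The output is large.* It extends $K$ and agrees with $f$. Since $z$ fixes the members of $F$, we have $z^it\in A$ whenever $t\in A$. Since $p_A$ does not divide $|z|$, infinitely many of these words lie in $G$. Hence the output has a transition $r\xrightarrow{a}q$. A word $t\in\bigcup F$ longer than $\ell$ is accepted from $q$ iff $t\in G$. In particular, every power of $z$ can be read from $q$.

Let $\ell<i<j\le\ell+\prod_Ap_A$. Choose an atom $A$ with $p_A\nmid j-i$, a word $t\in A$, and $h\ge0$ such that $p_A$ divides $|z^{i+h}t|$. Then $z^{i+h}t\in G$ and $z^{j+h}t\notin G$. So $z^i$ and $z^j$ lead from $q$ to inequivalent states. This gives at least $\prod_Ap_A\ge N^{\rho(F)}$ pairwise inequivalent states.

❑

**Theorem 5.1**

If the regular domain $D$ has a neutral word, then $M_D(n)=\Theta(n^{e(D)})$.

*Proof:*

A neutral word $z$ satisfies $T_E(z)=E$ for every tail $E$ of $D$, and hence for every Boolean combination of tails. Apply Lemma 5.1, and apply Lemma 5.2 to a type that attains $e(D)$.

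❑

We now compute the exponent in three cases.

**Theorem 5.2**

If $D=(\{a,b\}^d)^*$, then $M_D(n)=\Theta(n^d)$.

*Proof:*

Let $a<b$ and take the target $\Sigma^*$. The first step puts an $a$-loop on the root. The second has $W=a^*b$ and $Z=\emptyset$. Its type consists of all $d$ tails of $D$, which are pairwise disjoint. So $e(D)=d$, and $a^d$ is neutral.

❑

**Theorem 5.3**

Let $|\Sigma|\ge2$, and let $D$ be a group language in which any two tails intersect. Then $M_D(n)=\Theta(n^{b(D)})$.

*Proof:*

Let the tails $E_1,\dots,E_b$ witness $b=b(D)$, and fix letters $a\ne c$. Take $b$ distinct words of equal length. Extend the $i$-th to a word $u_i$ with $T_D(u_i)=E_i$ that ends in $c^{d!}$. No $u_i$ is a prefix of another. Let $\ell=\max|u_i|$.

Write $x\sim y$ if $x=y$, or if $x=u_it$ and $y=u_jt$ for some $i,j,t$. This is a right congruence, and equivalent words differ in length by less than $\ell$.

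If $x\not\sim y$ and $t\in a^\ell\Sigma^*$, then $xt\not\sim yt$. Indeed, suppose $xt=u_it'$ and $yt=u_jt'$. If $|t'|\ge|t|$, then $x\sim y$. Otherwise $u_i$ ends within the first $\ell$ letters of $t$, although its last letter is $c$.

For every ordered pair $x\not\sim y$ of words of length at most $2\ell$, choose $t_{xy}\in a^\ell\Sigma^*$ with $xt_{xy},\,yt_{xy}\in D$. Since $T_D(xa^h)$ meets $T_D(ya^h)$ for all $h$, we may require the lengths of the chosen words to differ pairwise by more than $3\ell$. Let $L_0$ be the union of the classes of the words $xt_{xy}$. It is finite, each $xt_{xy}$ is positive, and each $yt_{xy}$ is negative. In particular, all words of length at most $2\ell$ lie in $Pr(P)$.

While the pending word $x$ has length at most $2\ell$, the skeleton remains a subautomaton of $\Sigma^*/\!\sim$. To see this, note that a state created for a word $y\not\sim x$ is rejected because of $t_{xy}$ (for the root, $y=\lambda$). The state for the class of $x$, if it exists, is accepted, because $L_0$ is a union of classes.

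Let $u_1$ be the shortest $u_i$, and choose $t$ with $|u_1t|=\ell+1$. When the state for the class of $u_1t$ is created, all words of length at most $\ell$ can be read, so the $u_i$ reach a common state. That step has $W=\{u_1t,\dots,u_bt\}$ and $Z=\emptyset$.

Choose $t'$ such that $tt'$ is neutral. If $w$ belongs to $E_i$ only, then $t'w$ belongs to $T_D(u_it)$ only. Hence the type has $\rho=b$, and Theorem 5.1 applies.

❑

**Theorem 5.4**

For all integers $1\le j\le k$ there is a regular domain with $M_D(n)=\Theta(n^{k^2+k/j})$.

*Proof:*

Use distinct letters $a$, $p_0,\dots,p_k$, and $c_i$, $y_i$, $x_{i,l}$ for $i\in\mathbb Z_k$ and $1\le l\le k$. Put

$$E_{i,0}=a^*\{y_i,\dots,y_{i+j-1}\},\qquad E_{i,l}=a^*x_{i,l},\qquad D=\bigcup_{i\in\mathbb Z_k}\ \bigcup_{l=0}^{k}p_l\,c_i\,E_{i,l}.$$

The family $F$ of all the $E_{i,l}$ has $\rho(F)=k^2+k/j$. Indeed, each of the $k^2$ sets with $l\ge1$ is disjoint from all the others, and the cyclic intervals of length $j$ in $\mathbb Z_k$ have fractional cover number $k/j$.

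For the target $\Sigma^*$ every transition goes to the root, and the first step with letter $a$ has type $F$. Lemma 5.2 with $z=a$ gives the lower bound.

For an arbitrary target, let $I$ be the set of indices $l$ with $p_l\in Pr(P)$. Deleting the first letter is injective on $D$. So the run begins by putting a $p_l$-loop on the root for each $l\in I$, and it never adds another $p_l$-transition. These steps, and those with a letter $y_i$ or $x_{i,l}$, have types with one member.

In a step with letter $c_i$ or $a$, the nonempty tails of the words of $W$ form a family $\{E_{i,l}\mid i\in J,\ l\in I\}$ for some $J\subseteq\mathbb Z_k$. If $J\ne\mathbb Z_k$ or $0\notin I$, it has at most $k^2$ members. Otherwise its fractional cover number is at most $k^2+k/j$. Removing $Z$ does not increase this number, so Lemma 5.1 gives the upper bound.

❑

## 6. An Algorithm For All Domains

By Theorem 5.2, no polynomial in $n$ and $d$ bounds the data that RPNI needs. By Theorem 4.2, it can fail on a nonregular domain. Both defects can be removed by treating absence from the sample as a third label.

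The ingredients are known. We use Angluin's table [13] with three values, as in [7], and the counterexample analysis of Rivest and Schapire [14]. Queries are answered from the sample, following Goldman and Mathias [15], and we finish with a truncated enumeration [3]. The observation needed here is that a hypothesis only has to be tested on labelled words, so the domain itself need not be identified.

### 6.1 The algorithm

Put $S(x)=\,?$ for the words outside the sample $S$. Let $G_1,G_2,\dots$ list all DFAs, where $G_i$ has at most $i$ states and is computable in time polynomial in $i$. Start with $R=Y=\{\lambda\}$, and let the *row* of $u$ be $(S(uy))_{y\in Y}$.

1. While some word of $R\Sigma$ has a row that no word of $R$ has, add the least such word to $R$.
2. Let $H$ have states $R$, initial state $\lambda$ and final states $\{r\mid S(r)=1\}$. Its $a$-transition from $r$ goes to the state with the row of $ra$. Write $[x]$ for the state reached by $x$. If $S([x])=S(x)$ for all labelled words $x$, go to 4.
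3. Take the least labelled word $x=a_1\cdots a_l$ that fails this test. Put $\alpha_i=S([a_1\cdots a_i]\,a_{i+1}\cdots a_l)$, so that $\alpha_0\neq\alpha_l$. For the least $i$ with $\alpha_i\ne\alpha_{i+1}$, add $a_{i+2}\cdots a_l$ to $Y$ and go to 1.
4. Return the first of $G_1,\dots,G_{|R|}$ that agrees with the sample, or $H$ if there is none.

**Theorem 6.1**

This algorithm returns in polynomial time a DFA that agrees with the sample. It has a characteristic sample for every regular $L$ and every domain $D$. If $D$ is regular, there is one of size polynomial in $n$ and $d$, and the limit automaton has at most $nd+1$ states.

*Proof:*

The suffix added in step 3 separates $[a_1\cdots a_i]a_{i+1}$ from the only word of $R$ that had its row. So each round enlarges $R$. The words $r\in R$ have distinct maps $S_r$, so $|R|$ is at most the size of $S$ plus 2. This gives the running time, and steps 2 and 4 give agreement with the sample.

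Now perform steps 1–3 with $f=f_{L,D}$ in place of $S$. Call a word *used* if it is an entry of the table or is evaluated as some $\alpha_i$. The words $x$ of step 3 are used.

Suppose that $S\subseteq f$ contains the words of $D$ used up to some moment. Then the run on $S$ coincides with the run on $f$ up to that moment. Indeed, used words outside $D$ have value ? in both runs. Moreover, the words of $S$ that fail step 2 are among the words of $D$ that fail it, and include the least of them.

If the run on $f$ reaches step 4, take its used words in $D$. Add a shortest misclassified word of $D$ for each incorrect $G_i$ with $i\le|R|$. This sample is characteristic.

Otherwise $|R|$ grows without bound. Let $G_j$ be the first DFA that is correct on $D$; it exists because $L$ is regular. Take the words of $D$ used until $|R|\ge j$, and a misclassified word of $D$ for each of $G_1,\dots,G_{j-1}$. On every sample of $f$ containing these words the output is $G_j$.

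Finally let $D$ be regular. There are at most $m=nd+1$ maps $f_w$, and they are the states of a machine that computes $f$. So $|R|\le m$, and the first case applies. The set $R$ is prefix closed, so its words are shorter than $m$. By the product construction, the words $x$ and the shortest misclassified words have length $O(m^2)$. There are at most $m$ rounds, so the sample has polynomial size.

❑

It is essential that $d$ measures a deterministic automaton. Our proof uses a graph product, a device applied to the minimum consistent DFA problem in [16]. We also use Zuckerman's theorem [17]: for every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of a graph with $v$ vertices within $v^{1-\varepsilon}$.

**Theorem 6.2**

Suppose that a polynomial time algorithm returning DFAs over $\{0,1\}$ has, for all regular $L$ and $D$, a characteristic sample of size polynomial in $n$ and $s$, where $s$ is the number of states of a smallest NFA for $D$. Then P = NP.

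*Proof:*

The limit automaton is the output on the characteristic sample. After completion with a sink it therefore has $M\le(2ns)^c$ states, for a fixed integer $c\ge1$. Put $t=16c$.

Take a graph with $v$ vertices, at least one edge, and chromatic number $\chi$. Code its vertices by words of length $\lceil\log_2v\rceil$. Let $D$ consist of the words

$$x_1\cdots x_t\,0^i1\,p\,q$$

where $x_1,\dots,x_t$ are vertices, $1\le i\le t$, $p$ and $q$ are adjacent, and $x_i\in\{p,q\}$. Label such a word 1 iff $x_i=p$.

An NFA that guesses $(i,p,q)$ accepts $D$ with $O(v^3)$ states. A DFA that stores the colours of $x_1,\dots,x_t$ in an optimal colouring, and compares those of $x_i$ and $p$, produces the labels with $O(\chi^tv)$ states. The whole labelled domain can be written down in polynomial time without knowing the colouring. It contains the characteristic sample, so on it the algorithm returns a DFA with $M^{1/t}=O(\chi^cv^{1/4})$.

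Two tuples $x_1\cdots x_t$ that reach the same state cannot have adjacent $i$-th coordinates $p$ and $q$, since $0^i1pq$ separates them. Some state is reached by at least $v^t/M$ tuples. For some $i$, their $i$-th coordinates thus form an independent set of at least $v/M^{1/t}$ vertices.

Remove this set and repeat until no edge remains. This colours the graph in polynomial time with $O(\chi^cv^{1/4}\log v)$ colours, and never with more than $v$. If $\chi\le v^{1/(2c)}$, the approximation ratio is $O(v^{3/4}\log v)$. Otherwise it is at most $v^{1-1/(2c)}$. By [17], P = NP.

❑
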